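\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\bbeta}{\bar\beta}
\newcommand{\tbeta}{\tilde\beta}
\newcommand{\bw}{\bar w}
\newcommand{\Dm}{D_{\max}}

\begin{document}

\title{A Direct Proof of the Duality Gap Guarantee for Generalized
Stochastic Frank-Wolfe with a Substitute Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Lu and Freund on their generalized stochastic Frank-Wolfe
method is an $O(n/k)$ bound on the expected duality gap after $k$ iterations
with $n$ samples. Their proof passes through mirror descent on the dual
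problem. Its last step interchanges a maximum and an expectation, so the
argument bounds a smaller quantity than the one in the theorem. We give an
elementary proof of the theorem as stated, with the same step-sizes and the
same constants, for all $n$ and $k$. One telescoping sum of the descent
inequality replaces the mirror descent analysis. The same sum, together with
weak duality and second moment estimates, supplies the missing step.
\end{abstract}

\section{Introduction}

We consider empirical loss minimization with linear prediction:
\[
\mathrm{(P):}\qquad \min_{\beta\in\RR^p}\
P(\beta):=\tfrac1n\sum_{j=1}^n l_j(x_j^T\beta)+R(\beta)\ ,
\]
where $x_1,\ldots,x_n$ are the rows of a data matrix $X$. The hypotheses are
those of Lu and Freund \cite{LF}.

\begin{ass}\label{ass}\
\begin{enumerate}
\item Each $l_j:\RR\to\RR$ is strictly convex, and its derivative $\dot l_j$
is $\gamma$-Lipschitz.
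\item $R$ is convex, $\dom R$ is bounded and contains $0$, and
$c^T\beta+R(\beta)$ has a minimizer for every $c$.
\end{enumerate}
\end{ass}

Convexity of $R$ is used in \cite{LF} without being listed among the
assumptions. Strict convexity of $l_j$ serves only to define the Bregman
distance of its conjugate.

\subsection{The method}

Algorithm \ref{alg} is the generalized stochastic Frank-Wolfe method (GSFW) of
\cite{LF}. It stores a vector $s^i$ of predicted values and refreshes one
entry per iteration. The vector $\frac1nX^Tw^i$ is the ``substitute
gradient.''

\begin{algorithm}[h]
\caption{GSFW \cite{LF}}\label{alg}
\smallskip
Start from $s^0=0$ and $\bbeta^{-1}=0$, with step-sizes
$\alpha_i,\eta_i\in(0,1]$. For $i=0,1,\ldots$:
\begin{enumerate}
\item Set $w^i=(\dot l_j(s^i_j))_{j=1}^n$ and take
$\tbeta^i\in\arg\min_\beta\{\frac1n(w^i)^TX\beta+R(\beta)\}$.
\item Draw $j_i$ uniformly from $\{1,\ldots,n\}$, independently of the past.
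\item Set $s^{i+1}=s^i+\eta_i(x_{j_i}^T\tbeta^i-s^i_{j_i})e_{j_i}$ and
$\bbeta^i=(1-\alpha_i)\bbeta^{i-1}+\alpha_i\tbeta^i$.
\end{enumerate}
\end{algorithm}

\subsection{Related literature}

{\bf Analyses of GSFW.} The only earlier argument for the GSFW guarantee that
we know of is that of \cite[Theorem 3.1]{LF}. Following Bach \cite{Bach}, it
rewrites the method as dual mirror descent, and it uses the three-point
property and seven auxiliary propositions. N\'egiar et al.\ \cite{Neg} and
Wang, Abernethy and Levy \cite{WAL} obtain comparable rates for different
finite-sum Frank-Wolfe algorithms.

{\bf Primal proofs of duality gap bounds.} For deterministic Frank-Wolfe it is
well known that one can telescope the descent inequality and read the linear
models as dual values; see Freund and Grigas \cite{FG} and, closest to our
treatment, Pe\~na \cite[Theorem 1]{Pena}. Expected descent along a random
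block, with step-sizes $2n/(2n+i)$, appears in Lacoste-Julien et al.\
\cite{BCFW}. Inequality \eqref{eq:tele} below combines these two known ideas.

{\bf Expected gaps of randomized methods.} An expected duality gap is the
expectation of a maximum, which is harder to bound than the maximum of the
expectations. Alacaoglu, Fercoq and Cevher \cite{AFC} found and repaired an
interchange of this kind in the analysis of the stochastic primal-dual hybrid
gradient method; see also \cite{ACW}. The use of an auxiliary sequence to
isolate the noise goes back at least to Nemirovski et al.\ \cite{NJLS}. Our
auxiliary sequence is the noiseless version of $s^i$. We also use the standard
fact that a nonnegative smooth function bounds its own gradient, as in
\cite{SST}.

\subsection{Contributions}

\begin{enumerate}
\item We replace the mirror descent analysis by one short proposition
(Proposition \ref{prop:main}). It already contains the bound that the argument
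in \cite{LF} establishes.
\item That bound is weaker than the stated theorem, for the reason given in
the Appendix. We close the difference by observing that weak duality, applied
at the mean of the primal iterate, controls the Jensen gap of the stored
predictions. This gives the theorem up to a factor of $4$ with no case
analysis (Remark \ref{rem:four}).
\item We prove the theorem with its original constants (Theorem \ref{thm}).
Removing the factor of $4$ takes a scalar calculation in two cases.
\end{enumerate}
The separate result of \cite{LF} for strongly convex $R$ is not treated here.

\subsection{Notation}

The unit coordinate vectors are $e_j$, and $t_+=\max\{t,0\}$. On $\RR^n$ we
use the \emph{normalized} inner product $\langle u,u'\rangle=\frac1nu^Tu'$.
Norms and gradients refer to this inner product. Thus
$F(u):=\frac1n\sum_jl_j(u_j)$ has the $\gamma$-Lipschitz gradient
$\nabla F(u)=(\dot l_j(u_j))_j$, and $w^i=\nabla F(s^i)$. Any function $f$
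with a $\gamma$-Lipschitz gradient obeys the descent inequality
\begin{equation}\label{eq:descent}
f(u')\le f(u)+\langle\nabla f(u),u'-u\rangle+\tfrac\gamma2\|u'-u\|^2\ .
\end{equation}
We write $\EE_i$ for expectation given $j_0,\ldots,j_{i-1}$. These indices
determine $s^i$ and $\tbeta^i$ (fix any tie-breaking rule), so all
expectations are finite sums.

\section{Dual problem, and the dual form of Algorithm \ref{alg}}

Let $h(w):=\frac1n\sum_jl_j^*(w_j)=\sup_u\{\langle w,u\rangle-F(u)\}$ and
$\phi(\beta,w):=\langle w,X\beta\rangle-h(w)+R(\beta)$. Then
$P(\beta)=\max_w\phi(\beta,w)$, with maximizer $\nabla F(X\beta)$, and the
dual problem is
\[
\mathrm{(D):}\qquad \max_w\ D(w):=\min_\beta\phi(\beta,w)\ .
\]
The function $D$ is concave, and $D(w)\le P(\beta)$ for all $w$ and $\beta$.
By conjugacy,
\begin{equation}\label{eq:conj}
h(\nabla F(u))=\langle\nabla F(u),u\rangle-F(u)
\qquad\text{and}\qquad \nabla h(\nabla F(u))=u\ .
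\end{equation}
Put $z^i:=X\tbeta^i$. Since $\tbeta^i$ minimizes $\phi(\cdot,w^i)$, we get
\begin{equation}\label{eq:model}
D(w^i)-R(\tbeta^i)=F(s^i)+\langle\nabla F(s^i),z^i-s^i\rangle\ .
\end{equation}

The theorem of \cite{LF} is also stated for randomized coordinate mirror
descent on (D). Let $D_h(w,w'):=h(w)-h(w')-\langle\nabla h(w'),w-w'\rangle$.
That method starts at $w^0=\arg\min h$, obtains $\tbeta^i$, $j_i$ and
$\bbeta^i$ as in Algorithm \ref{alg}, and sets
\begin{equation}\label{eq:md}
w^{i+1}=\arg\min_w\left\{D_h(w,w^i)
-\tfrac{\eta_i}{n}\big(z^i_{j_i}-\dot l^*_{j_i}(w^i_{j_i})\big)w_{j_i}\right\}.
\end{equation}
The next lemma, due to \cite{LF}, carries our result over to that method. It
has no other role here.

\begin{lem}\label{lem:equi}
Method \eqref{eq:md} and Algorithm \ref{alg} produce the same iterates.
\end{lem}

{\bf Proof.} Both start at $w^0=\nabla F(0)$. If $w^i=\nabla F(s^i)$, then by
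\eqref{eq:conj} the objective in \eqref{eq:md} is
$h(w)-\langle s^{i+1},w\rangle$ plus a constant. Its minimizer is
$\nabla F(s^{i+1})$. \qed

\section{Convergence Guarantee}

The bound involves two constants:
\[
M:=\sup_{\beta\in\dom R}\ \max_j|x_j^T\beta|\ ,\qquad
\Dm:=\sup_{\beta\in\dom R}D_h(\nabla F(X\beta),w^0)\ .
\]
In \cite{LF}, $\Dm$ may be any upper bound on this supremum. We take the
smallest one.

\begin{prop}\label{prop:Dmax}
For all $u$ we have
$D_h(\nabla F(u),w^0)=F(0)-F(u)+\langle\nabla F(u),u\rangle$. Consequently
$\Dm\le\gamma M^2/2$.
\end{prop}

{\bf Proof.} The identity is \eqref{eq:conj} at $u$ and at $0$. Its right side
is at most $\frac\gamma2\|u\|^2$ by \eqref{eq:descent}. \qed

\begin{thm}[stated as Theorem 3.1 in \cite{LF}]\label{thm}
Let Assumption \ref{ass} hold. Run Algorithm \ref{alg}, or method
\eqref{eq:md}, with $\alpha_i=\frac{2(2n+i)}{(i+1)(4n+i)}$ and
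$\eta_i=\frac{2n}{2n+i+1}$, and let
$\bw^k=\frac{2}{(4n+k)(k+1)}\sum_{i=0}^k(2n+i)w^i$. Then for every $k\ge0$,
\[
\EE\big[P(\bbeta^k)-D(\bw^k)\big]
\le\frac{8n\gamma M^2}{4n+k}+\frac{2n(2n-1)\Dm}{(4n+k)(k+1)}
\le\frac{8n\gamma M^2}{4n+k}+\frac{2n(2n-1)\gamma M^2}{(4n+k)(k+1)}\ .
\]
\end{thm}

We fix $k$, set up the notation for the proof, and then prove three
propositions.

{\bf Scaling.} If $M=0$, then $w^i=w^0$ and $\tbeta^i$ minimizes $R$ for all
$i$, so the gap is zero. Otherwise replace $x_j$, $l_j$, $R$ by $x_j/M$,
$l_j(M\,\cdot)/(\gamma M^2)$, $R/(\gamma M^2)$. This preserves the points
$\tbeta^i$ and divides both the gap and $\Dm$ by $\gamma M^2$. We therefore
assume $\gamma=M=1$. The entries of $z^i$, and by induction those of $s^i$,
then lie in $[-1,1]$.

{\bf Weights.} Let $a_i:=\frac{2n+i}{n^2}$,
$A_i:=\frac{(2n+i)(2n+i-1)}{2n^2}$ and $\theta_i:=\frac{\eta_i}n$, so that
$A_{i+1}=A_i+a_i$ and $\theta_i=a_i/A_{i+1}$. Let $T:=\frac{k+1}n$ be the
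number of passes over the data, and put
\[
A:=A_{k+1}\ ,\qquad
S:=\sum_{i=0}^ka_i=A-A_0=\frac{(4n+k)(k+1)}{2n^2}\le 2T+\frac{T^2}2\ .
\]
Since $\alpha_i=a_i/(a_0+\cdots+a_i)$, the points $\bbeta^k$ and $\bw^k$ are
the averages of the $\tbeta^i$ and of the $w^i$ with weights $a_i/S$. With
$G:=\EE[P(\bbeta^k)-D(\bw^k)]$, the first inequality of the theorem reads
\begin{equation}\label{eq:goal}
SG\le A_0\Dm+4T\ .
\end{equation}

{\bf One step.} Let $q:=1-\frac1n$ and
$v_i:=\frac{2n+i}{2n+i+1}\,\EE\|z^i-s^i\|^2\le4$. Averaging over $j_i$ gives
$\EE_i[s^{i+1}-s^i]=\theta_i(z^i-s^i)$ and
$\EE_i\|s^{i+1}-s^i\|^2=n\theta_i^2\|z^i-s^i\|^2$. Hence
$A_{i+1}\EE\|s^{i+1}-s^i\|^2=2v_i/n$, and
\begin{equation}\label{eq:noise}
s^{i+1}=(1-\theta_i)s^i+\theta_iz^i+\delta^i\ ,\qquad
\EE_i\delta^i=0\ ,\qquad A_{i+1}\EE\|\delta^i\|^2=2qv_i/n\ .
\end{equation}
Define the noiseless sequence by $y^0=0$ and
$y^{i+1}=(1-\theta_i)y^i+\theta_iz^i$, and write $s:=s^{k+1}$ and
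$y:=y^{k+1}$. Multiplying the two recursions by $A_{i+1}$ and summing, we
obtain
\begin{equation}\label{eq:y}
y=\tfrac SA X\bbeta^k\ ,\qquad A(s-y)=\sum_{i=0}^kA_{i+1}\delta^i\ ,\qquad
\EE s=\EE y\ .
\end{equation}
Finally, let $v(t):=v_{\lfloor nt\rfloor}$ and
\[
V:=\int_0^Tv(t)\,dt=\frac1n\sum_{i=0}^kv_i\ ,\qquad
J:=A\big(\EE F(s)-F(\EE s)\big)\ ,\qquad
\Gamma:=A\,\EE\big[F(y)-F(s)\big]\ .
\]
Here $V\le4T$ is the accumulated second-order error, $J\ge0$ is a Jensen gap,
and $\Gamma$ is the cost of passing from $s$ to $y$.

\begin{prop}\label{prop:main}
Let $G_0:=F(X\EE\bbeta^k)+\EE[R(\bbeta^k)-D(\bw^k)]$. Then

(1.) $SG\le A_0\Dm+V+\Gamma$,

(2.) $0\le SG_0\le A_0\Dm+V-J$, and

(3.) $\int_0^Tt\,v(t)\,dt\le S-2J$.
\end{prop}

{\bf Proof.} Let $f$ have a $1$-Lipschitz gradient. Apply \eqref{eq:descent}
from $s^i$ to $s^{i+1}$, multiply by $A_{i+1}$, take expectations and sum over
$i$. This gives
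\begin{equation}\label{eq:tele}
A\,\EE f(s)\le A_0f(0)
+\sum_{i=0}^ka_i\,\EE\big[f(s^i)+\langle\nabla f(s^i),z^i-s^i\rangle\big]+V\ .
\end{equation}
Take $f=F$. By \eqref{eq:model} and the concavity of $D$ and $-R$,
\begin{equation}\label{eq:dual}
S\,\EE\big[R(\bbeta^k)-D(\bw^k)\big]\le A_0F(0)-A\,\EE F(s)+V\ .
\end{equation}
For $u=X\beta$ with $\beta\in\dom R$, convexity gives
$AF(\frac SAu)\ge AF(u)-A_0\langle\nabla F(u),u\rangle$. By Proposition
\ref{prop:Dmax} this implies
\begin{equation}\label{eq:primal}
SF(u)\le AF(\tfrac SAu)-A_0F(0)+A_0\Dm\ .
\end{equation}
Choose $\beta=\bbeta^k$, so that $\frac SAu=y$. Taking expectations in
\eqref{eq:primal} and adding \eqref{eq:dual} proves {\it (1.)}. Choosing
instead $\beta=\EE\bbeta^k$, so that $\frac SAu=\EE s$, proves the upper bound
in {\it (2.)}. The lower bound follows from the convexity of $R$ and weak
duality: $G_0\ge P(\EE\bbeta^k)-\EE D(\bw^k)\ge0$.

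For {\it (3.)} take $f=\frac12\|\cdot\|^2$. The bracket in \eqref{eq:tele} is
then $\frac12\|z^i\|^2-\frac12\|z^i-s^i\|^2$, and
$a_i\EE\|z^i-s^i\|^2=(2+\frac{i+1}n)\frac{v_i}n$. Hence
\[
A\,\EE\|s\|^2\le S-\sum_{i=0}^k\frac{i+1}{n}\cdot\frac{v_i}n
\le S-\int_0^Tt\,v(t)\,dt\ .
\]
Also $2J\le A\,\EE\|s-\EE s\|^2\le A\,\EE\|s\|^2$, by \eqref{eq:descent} from
$\EE s$ to $s$. \qed

Since $V\le4T$ and $J\ge0$, part {\it (2.)} gives \eqref{eq:goal} with $G_0$
in place of $G$. That is the bound which the argument in \cite{LF} yields (see
the Appendix). To reach $G$ itself we must estimate $\Gamma$.

\begin{prop}\label{prop:Gamma}
The quantity $\Gamma$ satisfies

(1.) $\Gamma\le r^2J+(1+r^{-2})\int_0^T\big(\frac{t+2}{T+2}\big)^2v(t)\,dt$
for every $r>0$, and

(2.) $\Gamma\le\frac15S+\frac9{40}V$.
\end{prop}

{\bf Proof.} Because $\EE s=\EE y$, subtracting a deterministic affine
function from $F$ does not change $\Gamma$.

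{\it (1.)} Let $f\ge0$ be $F$ minus its tangent at $\EE s$, so that
$A\,\EE f(s)=J$. By \eqref{eq:descent},
$0\le f(s-\nabla f(s))\le f(s)-\frac12\|\nabla f(s)\|^2$. Using
\eqref{eq:descent} again, and then Young's inequality, we get
\[
f(y)-f(s)\le\langle\nabla f(s),y-s\rangle+\tfrac12\|y-s\|^2
\le r^2f(s)+\tfrac12(1+r^{-2})\|y-s\|^2\ .
\]
Multiply by $A$ and take expectations. The $\delta^i$ are martingale
differences, so \eqref{eq:noise} and \eqref{eq:y} give
\[
\frac A2\,\EE\|y-s\|^2=\sum_{i=0}^k\frac{qA_{i+1}}{A}\cdot\frac{v_i}n
\le\int_0^T\Big(\frac{t+2}{T+2}\Big)^2v(t)\,dt\ .
\]
The inequality holds because $2A=(T+2)(T+2-\frac1n)\ge q(T+2)^2$, while
$2A_{i+1}=(2+\frac in)(2+\frac{i+1}n)$ is at most the mean of $(t+2)^2$ over
$[\frac in,\frac{i+1}n]$.

{\it (2.)} Subtract the tangent at $0$ instead, so that
$l_j(0)=\dot l_j(0)=0$. We claim that
\begin{equation}\label{eq:scalar}
l_j(y_j)-l_j(s_j)\le\tfrac1{80}(7y_j-3s_j)^2\ .
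\end{equation}
By reflection we may assume $y_j\ge0$. Note that $l_j\ge0$, and that
$0\le\dot l_j(t)\le t$ for $t\ge0$. If $s_j>y_j$, the left side is at most
$0$. If $s_j<0$, it is at most $\frac12y_j^2$, and the right side is at least
$\frac{49}{80}y_j^2$. If $0\le s_j\le y_j$, it is at most
$\frac12(y_j^2-s_j^2)=\frac1{80}[(7y_j-3s_j)^2-(3y_j-7s_j)^2]$. This proves
the claim.

The sequence $\zeta^i:=7y^i-3s^i$ obeys
$\zeta^{i+1}=(1-\theta_i)\zeta^i+\theta_i(4z^i)-3\delta^i$. By
\eqref{eq:noise} and the convexity of $\|\cdot\|^2$,
\[
A_{i+1}\EE\|\zeta^{i+1}\|^2\le A_i\EE\|\zeta^i\|^2+16a_i+18v_i/n\ .
\]
Summing over $i$ and using \eqref{eq:scalar} gives
$80\,\Gamma\le A\,\EE\|\zeta^{k+1}\|^2\le16S+18V$. \qed

\begin{rem}\label{rem:four}
Part (1.) with $r=1$ gives $\Gamma\le J+2V$. Parts (1.) and (2.) of
Proposition \ref{prop:main} then give $SG\le2A_0\Dm+4V\le2A_0\Dm+16T$, which
is Theorem \ref{thm} up to a factor of $4$. All the other estimates serve only
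to remove this factor.
\end{rem}

\begin{prop}\label{prop:V}
$V\le\psi_1(T):=4T-3+3e^{-T}$ and $V\le\psi_2(T):=2T+1+\frac2{T+2}$.
\end{prop}

{\bf Proof.} With probability $q^i$ (where $0^0=1$), index $j$ is not drawn
before iteration $i$, and then $s^i_j=0$. Hence $v(t)\le4-3\pi(t)$, where
$\pi(t):=q^{\lfloor nt\rfloor}$. The first bound follows from
$\int_0^T\pi(t)\,dt=1-q^{k+1}\ge1-e^{-T}$.

Next, $\int_0^\infty\pi(t)\,dt=1$ and
$\int_0^\infty t\,\pi(t)\,dt\le n^{-2}\sum_{i\ge0}(i+1)q^i=1$. For $m>0$ we
have $1\le\frac tm+(1-\frac tm)_+$, so Proposition \ref{prop:main}{\it (3.)}
gives
\[
V\le\frac Sm+4\int_0^\infty\Big(1-\frac tm\Big)_+dt
-3\int_0^\infty\Big(1-\frac tm\Big)\pi(t)\,dt
\le\frac{S+3}m+2m-3\ .
\]
Take $m=\frac{T+2}2$ and use $S+3\le\frac12(T+2)^2+1$. \qed

{\bf Proof of Theorem \ref{thm}.} By Lemma \ref{lem:equi} and Proposition
\ref{prop:Dmax} we need only prove \eqref{eq:goal}. By Proposition
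\ref{prop:main}{\it (1.)} it suffices to show that $V+\Gamma\le4T$.

{\it Case 1: $T\le10$.} Propositions \ref{prop:Gamma}{\it (2.)} and
\ref{prop:V} give, for $\ell=1,2$,
\[
V+\Gamma-4T\le g_\ell(T):=
\tfrac15\big(2T+\tfrac12T^2\big)+\tfrac{49}{40}\psi_\ell(T)-4T\ .
\]
Both functions $g_\ell$ are convex, and
\[
g_1(0)=0\ ,\qquad g_1(2)<g_2(2)=-\tfrac1{16}\ ,\qquad
g_2(10)=-\tfrac{17}{240}\ .
\]
Hence $g_1\le0$ on $[0,2]$ and $g_2\le0$ on $[2,10]$.

{\it Case 2: $T\ge10$.} Put $r:=\frac56$, $\rho:=1+r^2=\frac{61}{36}$ and
$c:=r(T+2)\ge10$. Proposition \ref{prop:Gamma}{\it (1.)} reads
$\Gamma\le r^2J+\rho c^{-2}\int_0^T(t+2)^2v(t)\,dt$. Write
$(t+2)^2=2c(t+2)-c^2+(t+2-c)^2$. Using Proposition \ref{prop:main}{\it (3.)}
on the first term and $v\le4$ on the last, we get
\[
\int_0^T(t+2)^2v(t)\,dt\le2c(S-2J+2V)-c^2V
+\tfrac43\big[(c-2)^3+(c/5)^3\big]\ .
\]
Therefore
\[
V+\Gamma\le\Big(r^2-\frac{4\rho}c\Big)(J-V)
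+\rho\left[\frac{2S}c+\frac43\cdot\frac{(c-2)^3+(c/5)^3}{c^2}\right].
\]
The coefficient of $J-V$ lies in $[0,1]$ because $c\ge10$, and
$J-V\le A_0\Dm\le1$ by Propositions \ref{prop:main}{\it (2.)} and
\ref{prop:Dmax}. Since $2S\le(T+2)^2$ and $(c-2)^3\le c^2(c-4)$, the square
bracket is at most $\frac{58}{25}(T+2)-\frac{16}3$. Finally
$\frac{58}{25}\rho<4$ and $\frac{16}3\rho>9$, so
\[
V+\Gamma\le1+4(T+2)-9=4T\ . \qquad\qed
\]

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}

\subsection{Comparison with the argument of Lu and Freund}

We refer to the arXiv version of \cite{LF} dated November 2019. With
$g^i=\frac1n(z^i-s^i)$ and $\tilde g^i=g^i_{j_i}e_{j_i}$, the proof there
begins with the identity
\begin{equation}\label{eq:unbiased}
(g^i)^T(w-w^i)=n\,\EE_i\big[(\tilde g^i)^T(w-w^i)\big]\ ,
\end{equation}
which is valid for deterministic $w$. From it the proof derives the bound of
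Theorem \ref{thm} for $\EE[\phi(\bbeta^k,w)-D(\bw^k)]$, for each fixed
$w=\nabla F(X\beta)$ with $\beta\in\dom R$. The largest of these expectations
is $G_0$, attained at $\beta=\EE\bbeta^k$. The proof then substitutes
$w=\nabla F(X\bbeta^k)$. This point depends on the sampled indices, and
\eqref{eq:unbiased} can fail for it, even in expectation.

For an example, take $n=p=2$, $X=I$, $l_j(t)=\frac12(t-\frac12)^2$ and $k=1$,
and let $R$ be the indicator function of $[-1,1]^2$. Then $\tbeta^0=(1,1)$ and
$s^1=\frac45e_{j_0}$. So $\bbeta^1$ has the entry $-\frac19$ in position $j_0$
and the entry $1$ in the other position. For $w=\nabla F(\bbeta^1)$ we have
$w-w^0=\bbeta^1$, and for either value of $j_0$,
\[
(g^0)^T(w-w^0)=\tfrac49\ ,\qquad n(\tilde g^0)^T(w-w^0)=-\tfrac19\ .
\]
In general $G-G_0=\EE F(X\bbeta^k)-F(X\EE\bbeta^k)$. By strict convexity this
is positive whenever $X\bbeta^k$ is not deterministic, and in the example it
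equals $\frac{25}{162}$. Our proof inserts the random point $\bbeta^k$ only
into inequalities, such as \eqref{eq:primal}, that hold on every sample path.

\begin{thebibliography}{99}

\bibitem{ACW} A. Alacaoglu, V. Cevher, and S. J. Wright, \emph{On the
complexity of a practical primal-dual coordinate method}, arXiv:2201.07684
(2022).

\bibitem{AFC} A. Alacaoglu, O. Fercoq, and V. Cevher, \emph{On the convergence
of stochastic primal-dual hybrid gradient}, arXiv:1911.00799 (2019).

\bibitem{Bach} F. Bach, \emph{Duality between subgradient and conditional
gradient methods}, SIAM J. Optim. \textbf{25} (2015), 115--129.

\bibitem{FG} R. M. Freund and P. Grigas, \emph{New analysis and results for
the Frank-Wolfe method}, Math. Program. \textbf{155} (2016), 199--230.

\bibitem{BCFW} S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher,
\emph{Block-coordinate Frank-Wolfe optimization for structural SVMs}, ICML
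2013; arXiv:1207.4747.

\bibitem{LF} H. Lu and R. M. Freund, \emph{Generalized stochastic Frank-Wolfe
algorithm with stochastic ``substitute'' gradient for structured convex
optimization}, Math. Program. \textbf{187} (2021), 317--349; arXiv:1807.07680.

\bibitem{Neg} G. N\'egiar, G. Dresdner, A. Tsai, L. El Ghaoui, F. Locatello,
R. M. Freund, and F. Pedregosa, \emph{Stochastic Frank-Wolfe for constrained
finite-sum minimization}, ICML 2020; arXiv:2002.11860.

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro,
\emph{Robust stochastic approximation approach to stochastic programming},
SIAM J. Optim. \textbf{19} (2009), 1574--1609.

\bibitem{Pena} J. F. Pe\~na, \emph{Generalized conditional subgradient and
generalized mirror descent: duality, convergence, and symmetry},
arXiv:1903.00459 (2019).

\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, \emph{Smoothness, low
noise and fast rates}, NIPS 2010.

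\bibitem{WAL} J.-K. Wang, J. Abernethy, and K. Y. Levy, \emph{No-regret
dynamics in the Fenchel game: a unified framework for algorithmic convex
optimization}, arXiv:2111.11309 (2021).

\end{thebibliography}
\end{document}
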